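\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Slide}{Slide}
\DeclareMathOperator{\Stride}{Stride}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\Frag}{Frag}
\DeclareMathOperator{\Defrag}{Defrag}
\DeclareMathOperator{\Stuff}{Stuff}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\EvalStride}{EvalStride}
\DeclareMathOperator{\EvalSlide}{EvalSlide}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{A Short Proof of Exact Signal Scanning\\with Fragmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Convolutional Neural Network with pooling layers can be evaluated at all positions of a signal in one pass, using only fragments of equal length.
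Thom and Gritschneder proved that this scheme is well-defined and exact for every input length.
A short, self-contained proof of their theorem is given here in its full generality.
It rests on one observation: fragmenting a matrix downsamples each of its windows and preserves their number and their order.
Exactness and well-definedness then follow from a single induction, which requires no formula for the size of any layer.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} signal processing systems apply one fixed function to every window of a long signal.
Neighboring windows overlap, so much of the work can be shared if the function is a Convolutional Neural Network (CNN).
Without pooling, it suffices to run each layer on the whole signal.
A pooling layer, however, discards samples that are still needed by other windows.

Giusti \emph{et al.}~\cite{Giusti} resolve this by pooling at every offset and storing the results as separate \emph{fragments}.
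Bailer \emph{et al.}~\cite{Bailer} describe a similar method and restore the order of the output by transposing and reshaping.
Li \emph{et al.}~\cite{Li} instead dilate the kernels of the subsequent layers; see also~\cite{Long,Wu}.
Yang \emph{et al.}~\cite{Yang} trace the exactness of dilation to the noble identity of multirate signal processing~\cite{Vaidyanathan}.

Thom and Gritschneder~\cite{Thom} gave fragmentation a rigorous theory, valid for samples from arbitrary sets.
Their main theorem~\cite[Sect.~IV-C]{Thom} says that after a few dummy samples are appended to the input, every fragmentation yields pieces of equal length, and the reassembled output agrees with window-by-window evaluation.
Their proof uses three inductions: for the lengths of the processed windows, for the shapes of the fragments, and for the position of each sample.

This paper contributes (i) a lemma which identifies fragmentation with the downsampling of all windows at once, and (ii) a proof of the theorem from this lemma by one induction.
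The algorithm and the theorem are due to~\cite{Giusti,Thom}.
So is the idea that the windows of the fragments are the processed input windows, which appears informally in~\cite[Sect.~3]{Giusti} and in coordinates in~\cite[Sect.~IV-B]{Thom}.
Listing all windows is the familiar unfolding, or im2col, operation~\cite{Chellapilla}, and fragments are polyphase components~\cite{Vaidyanathan}.
The simplification comes from treating the \emph{ordered} list of windows as one object and following it through one operator at a time.

Section~\ref{sect:pre} recalls the definitions, and Sect.~\ref{sect:proof} contains the proof.
Section~\ref{sect:disc} derives some by-products and compares the argument with earlier ones.
Section~\ref{sect:concl} concludes.

\section{Prerequisites}
\label{sect:pre}
This section restates the setting of~\cite{Thom}, with indices starting at zero.

\subsection{Notation}
A \emph{signal} $\xi$ is a non-empty finite sequence of \emph{samples} $\xi[0],\xi[1],\dotsc$ from a set $M$, and $|\xi|$ is its length.
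A signal of length one is identified with its sample.
The signals of length at least $c$ form the set $\cup_c(M)$.
The \emph{subsignals} of length $d$ are
\[
  \Sub_d(\xi,i) := (\xi[i],\dotsc,\xi[i+d-1]),\quad 0\le i\le|\xi|-d.
\]
The operator $\Down_k$ keeps the samples whose index is a multiple of $k$.
Further, $\Stuff_r$ appends $r$ copies of an arbitrary dummy sample, and $\Trim_r$ deletes the last $r$ samples.

\subsection{Sliding and Strided Function Evaluation}
Convolutions and non-linearities are instances of the following notion:
\begin{definition}
A function $T\colon\cup_c(M)\to\cup_1(N)$ is \emph{subsignal compatible} with (dimensionality reduction) constant $c\ge1$ if $|T(\xi)|=|\xi|-c+1$ for all $\xi$, and the \emph{exchange property}
\[
  T(\Sub_d(\xi,i))=\Sub_{d-c+1}(T(\xi),i)
\]
holds whenever $d\ge c$ and $0\le i\le|\xi|-d$.
\end{definition}

For $f\colon M^c\to N$, put $\Slide_f(\xi)[i]:=f(\Sub_c(\xi,i))$ for $0\le i\le|\xi|-c$.
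Then $\Slide_f$ is subsignal compatible with constant $c$, since sample $\nu$ on either side of the exchange property is $f(\Sub_c(\xi,i+\nu))$.

For $g\colon M^k\to N$ and $|\sigma|=kv$, put $\Stride_g(\sigma)[i]:=g(\Sub_k(\sigma,ki))$ for $0\le i<v$.
This models pooling.
By definition,
\begin{equation}
\label{eq:stride}
\begin{aligned}
  \Stride_g(\sigma)&=\Down_k(\Slide_g(\sigma)),\\
  |\Slide_g(\sigma)|&=k(v-1)+1.
\end{aligned}
\end{equation}

\subsection{Fragmentation and Processing Chains}
A \emph{fragmented signal} is a matrix $X\in M^{q\times s}$, whose columns are the fragments.
An ordinary signal counts as a matrix with one column, and subsignal compatible functions act on each column separately.
The entries are numbered in \emph{reading order}: $X[as+b]$ is the entry in row $a$ and column $b$.

\begin{definition}
\label{def:frag}
Let $X\in M^{q\times s}$.
The \emph{fragmentation} $\Frag_k(X)$ is defined exactly when $k$ divides $q$.
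It is then the matrix with $ks$ columns that has the same entries as $X$ in the same reading order.
Its inverse is the \emph{defragmentation} $\Defrag_k$.
\end{definition}

These are the operators of~\cite{Thom}, where the definition amounts to $\vect(\Frag_k(X)^T)=\vect(X^T)$.
Indeed, $\vect(X^T)$ lists $X$ in reading order.

\begin{definition}
A \emph{processing chain} consists of a length $B\ge1$ and, for $j=1,\dotsc,L$, a subsignal compatible function $T_j\colon\cup_{c_j}(M_{j-1})\to\cup_1(N_j)$ with constant $c_j$ and a function $g_j\colon N_j^{k_j}\to M_j$, where $k_j\ge1$.
Write $k_j^*:=k_1\cdots k_j$ and $k_0^*:=1$.
Starting from the identity maps $\EvalStride_0$ on $M_0^B$ and $\EvalSlide_0$ on $\cup_B(M_0)$, put
\begin{align*}
  \EvalStride_j&:=\Stride_{g_j}\circ\,T_j\circ\EvalStride_{j-1},\\
  \EvalSlide_j&:=\Frag_{k_j}\circ\Slide_{g_j}\circ\,T_j\circ\EvalSlide_{j-1}
\end{align*}
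wherever the right-hand sides are defined.
The chain is \emph{admissible} if $\EvalStride_L$ is defined on all of $M_0^B$.
This means that in the first recursion each $T_j$ receives at least $c_j$ samples and returns a multiple of $k_j$ samples.
\end{definition}

Thus $\EvalStride$ is the ordinary network applied to one subsignal, and $\EvalSlide$ is the fast scheme applied to the whole signal.
By~\eqref{eq:stride}, the second recursion is the first with $\Down_{k_j}$ replaced by $\Frag_{k_j}$.

\section{Exactness of Signal Scanning}
\label{sect:proof}
This section shows that each step of $\EvalSlide$ performs the corresponding step of $\EvalStride$ on all windows of the current matrix.

\subsection{Windows of Fragmented Signals}
\begin{definition}
Let $X\in M^{q\times s}$ and $1\le d\le q$.
A \emph{window} of $X$ is a subsignal of one of its columns.
The windows of length $d$ are numbered by the position of their top entry in reading order.
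Hence they are
\begin{equation}
\label{eq:window}
  \rho_i=(X[i],X[i+s],\dotsc,X[i+(d-1)s])
\end{equation}
for $0\le i<n$, where
\begin{equation}
\label{eq:count}
  n=qs-(d-1)s.
\end{equation}
In this situation, $X$ is said to \emph{carry} the list $(\rho_i)_{i<n}$.
\end{definition}

The exchange property passes from signals to matrices:
\begin{lemma}
\label{lem:compatible}
Let $X$ carry a list $(\rho_i)_{i<n}$ of signals of length $d$, and let $T$ be subsignal compatible with constant $c\le d$.
Then $T(X)$ is defined and carries $(T(\rho_i))_{i<n}$.
\end{lemma}
\begin{proof}
The columns of $X$ have length $q\ge d\ge c$, so $T(X)$ is defined.
Lowering both $q$ and $d$ by $c-1$ leaves~\eqref{eq:count} unchanged, so $T(X)$ has $n$ windows of length $d-c+1$.
Window $i$ starts in the same row and column in $T(X)$ as in $X$.
By the exchange property for that column, it equals $T(\rho_i)$.
\end{proof}

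The key observation is that one step down in $\Frag_k(X)$ is $k$ steps down in $X$:
\begin{lemma}
\label{lem:frag}
Let $X\in M^{q\times s}$ carry a list $(\rho_i)_{i<n}$ of signals of length $km+1$, where $m\ge0$.
Then $\Frag_k(X)$ is defined if and only if $ks$ divides $n$, and in that case it carries $(\Down_k(\rho_i))_{i<n}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:count}, $n=qs-mks$.
So $k$ divides $q$ if and only if $ks$ divides $n$.
In that case, $\Frag_k(X)$ has $qs$ entries in $ks$ columns, hence $qs-mks=n$ windows of length $m+1$.
The reading order is unchanged, so by~\eqref{eq:window} window $i$ is
\[
  (X[i],X[i+ks],\dotsc,X[i+mks])=\Down_k(\rho_i).\qedhere
\]
\end{proof}

\begin{example}
The column $X=\mathtt{abcdef}$ carries the list $(\mathtt{abc},\mathtt{bcd},\mathtt{cde},\mathtt{def})$, and
\[
  \Frag_2(X)=
  \begin{pmatrix}\mathtt a&\mathtt b\\\mathtt c&\mathtt d\\\mathtt e&\mathtt f\end{pmatrix}
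  \quad\text{carries}\quad(\mathtt{ac},\mathtt{bd},\mathtt{ce},\mathtt{df}).
\]
\end{example}

\subsection{Application to Processing Chains}
The two lemmas can now be applied layer by layer:
\begin{lemma}
\label{lem:chain}
Consider an admissible processing chain, and let $\rho_0,\dotsc,\rho_{n-1}$ be the subsignals of length $B$ of $\xi\in\cup_B(M_0)$, in order.
If $0\le j\le L$ and $k_j^*$ divides $n$, then $\EvalSlide_j(\xi)$ is defined, has $k_j^*$ columns, and carries $(\EvalStride_j(\rho_i))_{i<n}$.
\end{lemma}
\begin{proof}
For $j=0$, the column $\xi$ carries $(\rho_i)_{i<n}$ by definition.
Let $j\ge1$ and $\sigma_i:=T_j(\EvalStride_{j-1}(\rho_i))$.
Since $k_{j-1}^*$ divides $n$, the induction hypothesis applies.
By admissibility, Lemma~\ref{lem:compatible} can be used for $T_j$ and then for $\Slide_{g_j}$.
Therefore
\[
  Y:=\Slide_{g_j}(T_j(\EvalSlide_{j-1}(\xi)))
\]
is defined, has $k_{j-1}^*$ columns, and carries $(\Slide_{g_j}(\sigma_i))_{i<n}$.
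By~\eqref{eq:stride}, the length of these signals has the form $k_jm+1$.
As $k_jk_{j-1}^*=k_j^*$ divides $n$, Lemma~\ref{lem:frag} shows that $\EvalSlide_j(\xi)=\Frag_{k_j}(Y)$ is defined.
It has $k_j^*$ columns and carries the signals
\[
  \Down_{k_j}(\Slide_{g_j}(\sigma_i))
  \overset{\eqref{eq:stride}}{=}\Stride_{g_j}(\sigma_i)
  =\EvalStride_j(\rho_i).\qedhere
\]
\end{proof}

\subsection{Input Signals of Arbitrary Length}
The main theorem is the case in which the windows have shrunk to single samples:
\begin{theorem}[Thom and Gritschneder~\cite{Thom}]
\label{thm:main}
Consider an admissible processing chain with $|\EvalStride_L(\rho)|=1$ for all $\rho\in M_0^B$.
For $\xi\in\cup_B(M_0)$, let $r=r(\xi)$ be the least non-negative integer such that $k_L^*$ divides $|\xi|-B+1+r$, and put
\[
  T(\xi):=\Trim_r(\Defrag_{k_L^*}(\EvalSlide_L(\Stuff_r(\xi)))).
\]
Then $T\colon\cup_B(M_0)\to\cup_1(M_L)$ is well-defined and
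\[
  T=\Slide_{\EvalStride_L}.
\]
In particular, $T$ is subsignal compatible with constant $B$, and $T(\rho)=\EvalStride_L(\rho)$ for all $\rho\in M_0^B$.
\end{theorem}
\begin{proof}
The signal $\Stuff_r(\xi)$ has $n=|\xi|-B+1+r$ subsignals $\rho_i$ of length $B$, and the first $n-r$ are those of $\xi$.
By Lemma~\ref{lem:chain}, $X:=\EvalSlide_L(\Stuff_r(\xi))$ is defined, has $k_L^*$ columns, and carries $(\EvalStride_L(\rho_i))_{i<n}$.
Windows of length one are entries, so this list is $X$ in reading order, which is the single column $\Defrag_{k_L^*}(X)$.
Deleting its last $r$ samples leaves $\Slide_{\EvalStride_L}(\xi)$.
The final claims hold because, for any $f$ on $M_0^B$, $\Slide_f$ is subsignal compatible with constant $B$ and equals $f$ on $M_0^B$.
\end{proof}

\section{Discussion}
\label{sect:disc}
The proof is complete at this point.
This section records what else it yields and which earlier steps it avoids.

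\subsection{Sizes and Positions in Intermediate Layers}
The formulas that precede the theorem in~\cite[Sect.~IV-B]{Thom} can now be read off.
In the situation of Lemma~\ref{lem:chain}, let $u_j:=|\EvalStride_j(\rho_i)|$ and let $q_j$ be the number of rows of $\EvalSlide_j(\xi)$.
Multiplying $k_\nu u_\nu=u_{\nu-1}-c_\nu+1$ by $k_{\nu-1}^*$ and summing over $\nu\le j$ gives the first of the following identities, and~\eqref{eq:count} is the second:
\begin{align*}
  k_j^*u_j&=B-\sum\nolimits_{\nu=1}^j k_{\nu-1}^*(c_\nu-1),\\
  k_j^*(q_j-u_j+1)&=|\xi|-B+1.
\end{align*}
By~\eqref{eq:window}, sample $\mu$ of $\EvalStride_j(\rho_i)$ is entry $i+\mu k_j^*$ of $\EvalSlide_j(\xi)$.
It therefore lies in row $\lfloor i/k_j^*\rfloor+\mu$ and column $i\bmod k_j^*$.

The divisibility condition is also necessary.
If $j$ is the first layer for which $k_j^*$ does not divide $n$, then the proof of Lemma~\ref{lem:chain} still produces $Y$, and Lemma~\ref{lem:frag} shows that $\Frag_{k_j}(Y)$ is undefined.
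Hence Theorem~\ref{thm:main} uses the fewest dummy samples possible.

\subsection{Comparison with Earlier Proofs}
The proof in~\cite{Thom} first represents every subsignal compatible function as a sliding function.
It then expands both evaluations down to individual samples and matches them with quotient and remainder formulas for $\Frag$ and $\Defrag$.
Well-definedness is obtained separately from closed forms for $u_j$ and $q_j$.
None of these steps occurs in Sect.~\ref{sect:proof}.
The functions $T_j$ enter only through their defining properties, and every fragmentation is justified by the one number $n$, which no layer changes.

The route through dilation, taken in~\cite{Yang}\footnote{The description of~\cite{Yang} in this paper is based on its abstract.} and in an appendix of the extended version of~\cite{Thom}, establishes the exactness of a different algorithm.
To reach Theorem~\ref{thm:main} from there, one must still convert the dilated layers into fragmented ones and prove that all fragments have equal length.
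That appendix does the former by a further induction and takes the latter from the original proof.
Lemma~\ref{lem:frag} may be viewed as a finite polyphase counterpart of the noble identity.
It needs no auxiliary network, and it includes the divisibility condition.

\section{Conclusions}
\label{sect:concl}
On the ordered list of windows of a matrix, a subsignal compatible function acts as itself, and fragmentation acts as downsampling.
The fast scanning scheme therefore runs the original network on all subsignals simultaneously, which proves the theorem of Thom and Gritschneder under its original hypotheses.

\end{document}
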